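\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\C}{\mathbf C}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Q}{\mathbf Q}
\newcommand{\p}{\partial}
\newcommand{\fs}{\mathfrak s}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\mass}{mass}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Solvability of convolution powers of holonomic distributions with applications to statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a probability distribution on the line satisfying a linear differential equation with polynomial coefficients, and let $f_n$ be the density of the sum of $n$ independent observations from $\mu$.
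We prove that all the $f_n$ can be obtained by successively solving algebraic differential equations of bounded order, linear or not, if and only if the characteristic function of $\mu$ is piecewise Liouvillian.
Otherwise the order required is at least $c\log n$ for $n$ in an arithmetic progression, and at least $cn$ there if the equation of the characteristic function has at most one finite singular point.
We also classify the $\mu$ for which every $f_n$ is piecewise Liouvillian. Only factors of normal, gamma and inverse Gaussian type occur.
As an application, for $r\ge3$ the sum of the $r$-th powers of $n$ standard normal variables requires order at least $cn$ for all large $n$.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
characteristic function, closed form, differential Galois group, holonomic function, $p$-curvature

\section{Introduction}

The sample sum from a normal, gamma or inverse Gaussian population has an explicit density for every sample size $n$.
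For beta variables, or for cubes of normal variables, the known descriptions become more complicated as $n$ grows.
A basic question of exact distribution theory is whether this is unavoidable.
For which populations does a fixed stock of special functions express the density $f_n$ of the sum for all $n$?

Holonomic distributions, those satisfying a linear differential equation with polynomial coefficients, are a natural class in which to ask this.
Marumo, Oaku and Takemura (\cite{MOT}) treated characteristic functions satisfying an equation of second order.
They obtained equations for $f_n$, of order $n$ for beta variables and of order $3n$ for cubes of normal variables, and they proposed the study of general holonomic functions and of higher powers.
Later work gives upper bounds for equations of products (\cite{Kauers}, \cite{Gaillard}) and an integral formula for sums of powers (\cite{Koyama}).
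These results do not decide the question, because an equation of large order may be solved by simple functions.
For the uniform distribution, for instance, $f_n$ is piecewise polynomial.

We answer the question for all holonomic distributions.
Let $\delta_n$ be the least $k$ such that $f_n$ can be reached from rational functions by repeatedly solving algebraic differential equations of order at most $k$.
In Section 2 we prove that $\delta_n$ is bounded if and only if the characteristic function is piecewise Liouvillian, that is, expressible by algebraic functions, exponentials and integrals.
If it is not, then $\delta_n\ge c\log n$ along the multiples of some integer, and $\delta_n\ge cn$ along them when its equation has at most one finite singular point.
We then show that all the $f_n$ are piecewise Liouvillian exactly when each analytic piece of the characteristic function is built from one of three families: normal, gamma or inverse Gaussian.

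Non-solvability by equations of lower order is studied through Galois groups following Singer (\cite{Singer}).
Katz (\cite{Katz90}) computed such groups for many Fourier transforms, using pseudo-reflections or additive independence of exponential factors.
Neither need be available for a power of an arbitrary function.
We use instead the arithmetic support of Kontsevich (\cite{Kontsevich}) and Malgrange's description of the Fourier transform (\cite{Malgrange}).
Elementary functions with elementary Fourier transform, in a narrower sense but in several variables, are studied in \cite{EKP}, and singularities of Fourier transforms are used to prove non-expressibility in \cite{FJ}.

Section 3 applies the results to the two examples of \cite{MOT} and to all higher powers of a normal variable.
Section 4 records what remains open.

\section{Main results}

The main results are Theorem \ref{thm:growth}, on the growth of $\delta_n$, and Theorem \ref{thm:closed}, on closed forms.
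The lower bounds in the first come from Propositions \ref{prop:A}, \ref{prop:C} and \ref{prop:B}.

A probability distribution $\mu$ on the real line is \emph{holonomic} if it is annihilated, as a Schwartz distribution, by a non-zero differential operator with polynomial coefficients.
Let $\phi$ be its characteristic function.
Then $\phi^n$ is continuous and satisfies such an equation off a finite set.
Since a distribution with finite support is killed by a polynomial, $\phi^n$ and $\mu^{*n}$ are holonomic.
In particular $\mu^{*n}$ has an analytic density $f_n$ off a finite set.
A \emph{piece} of $\phi^n$ or $f_n$ is its restriction to an interval on which it is analytic.

\begin{definition}
For an analytic function $f$, let $\delta(f)$ be the least $k$ for which there is a chain
\[
\C(x)=K_0\subset K_1\subset\dots\subset K_m\ni f,\qquad \operatorname{tr.deg}(K_{i+1}/K_i)\le k,
\]
of differential fields of meromorphic functions on some disc.
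Let $\delta_n$ be the maximum of $\delta$ over the pieces of $f_n$.
\end{definition}

For $k\ge1$ the functions with $\delta\le k$ include the Liouvillian functions.
They are closed under algebraic operations, composition, and solution of algebraic differential equations of order at most $k$.
Thus any formula in finitely many differentially algebraic special functions of one variable has $\delta$ bounded independently of its length.

Below, $c$ and $C$ in estimates denote positive constants independent of $n$.

\subsection{Galois groups of the $n$-th power and of its Fourier transform}

A \emph{module} is a finite-dimensional differential module over $\C(t)$ or $\C(x)$.
The \emph{factors} of a holonomic function are the composition factors of the module it generates.
After rescaling $t$ by a fourth root of unity, the Fourier transform of $D=\C\langle t,\p_t\rangle$ is given by $x=\p_t$, $\p_x=-t$.
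An irreducible module $N$ over $\C(t)$ comes from a unique simple $D$-module.
Tensoring the latter with $\C(x)$ gives a module $\widehat N$.
It is irreducible, except that $\widehat N=0$ when $N$ is generated by some $e^{at}$.
We extend this to semisimple $N$ by direct sums, and write $k(N)$ for the largest rank of a simple factor of the identity component of the Galois group of $\widehat N$.

We use the following standard facts.
\begin{itemize}
\item[(G)] (Chapters 1 and 2 of \cite{PS}.)
Representations of the Galois group are the solution spaces of the modules obtained by tensor constructions.
A holonomic function is Liouvillian if and only if the Galois group of each of its factors has a torus as identity component.
We call such factors Liouvillian.

\item[(R)] (Ramis; Chapter 8 of \cite{PS}.)
The local Galois groups generate a dense subgroup of the global one.
Each is topologically generated by the exponential torus, the formal monodromy, which normalizes this torus, and the Stokes matrices.
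The logarithm of a Stokes matrix is a sum of vectors of non-zero weight for the torus.
A point is called \emph{singular} if its local group is non-trivial, so apparent singularities do not count.
A module is \emph{Fuchsian} if all its slopes are zero, and then its monodromy group is dense.

\item[(S)] (Stationary phase; \cite{Malgrange}, Theorem 5.1 of \cite{Sabbah}.)
Formally at $\infty$, $\widehat N$ has one summand for each finite singular point $s$ of $N$.
It is $e^{-sx}$ times a module with slopes $<1$, and its rank is the codimension of the local invariants at $s$ plus the sum of the slopes at $s$.
If $s$ is regular singular, that module is regular, with the monodromy of the solutions of $N$ modulo invariants.
The remaining summand has slopes $>1$ and rank $\sum(\sigma-1)$, summed over the slopes $\sigma>1$ of $N$ at $\infty$.
The exponential factors are the Legendre transforms of those of $N$.
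The eigenvalues $\hat\xi$ of the formal monodromy satisfy $\hat\xi^{\,i}=\pm\xi^{j}$, where $\xi$ is an eigenvalue of a formal monodromy of $N$ and $i\neq0$, $j$ are bounded in terms of the slopes and ramification of $N$.
The same holds with $N$ and $\widehat N$ interchanged.
\end{itemize}
By (S), a semisimple module with no finite singular point and slopes $\le1$ has transform zero. Hence
\begin{equation}\label{eq:abelian}
\text{such a module has an abelian Galois group.}
\end{equation}

\begin{lemma}\label{lem:factors}
Apart from modules generated by exponentials $e^{sx}$, the factors of the pieces of $f_n$ are the non-zero $\widehat N$, where $N$ runs over the factors of the pieces of $\phi^n$.
For each such $N$ we have $\delta_n\ge k(N)$.
\end{lemma}
\begin{proof}
The $D$-modules generated by $\phi^n$ and $\mu^{*n}$ are Fourier transforms of each other.
On either side, restriction to the pieces has a kernel supported at finitely many points.
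Comparing composition series gives the first statement.

Let $f$ be a piece having $\widehat N$ as a factor, and let $H$ be the Galois group of the module of $f$.
We may assume $k=k(N)\ge1$. Then $H$ contains a simple subgroup of rank $k$.
Suppose $f$ lies in a chain with steps of transcendence degree $<k$.
The Galois groups $H_i$ over the $K_i$ decrease, and $\dim H_i/H_{i+1}<k$.
A simple group of rank $k$ acts trivially on a variety of dimension $<k$, since otherwise its maximal torus has an orbit of dimension $k$.
By induction all simple subgroups of $H$ of rank $k$ lie in $H_m$, and so fix $f$.
They are permuted by conjugation, so they fix all conjugates of $f$.
These span the solution space, a contradiction.
\end{proof}

\begin{lemma}\label{lem:setup}
Suppose that a piece of $\phi$ is not Liouvillian.
Then there is a direct sum $N_1$ of its factors, with solution space $U$ and Galois group $G$, such that the following hold.
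The $G$-module $U$ is generated by a highest weight vector $u$ for $G^\circ$, whose weight $\lambda$ is non-trivial on the derived group.
For large $n$, the module $N_n$ with solution space
\[
W_n=\operatorname{span}\{(gu)^n: g\in G\}\subset\operatorname{Sym}^nU
\]
is a direct sum of factors of the same piece of $\phi^n$.
\end{lemma}
\begin{proof}
Write the Galois group of the piece as a semidirect product of its unipotent radical and a reductive group $G'$.
Let $U_n$ be the span of the conjugates of $\phi^n$ in the Picard--Vessiot field.
Its restriction to $G'$ is its semisimplification.
By (G), some coroot of $G'$ acts non-trivially on $U_1$.
Take a generic cocharacter close to it in direction, and let $\lambda$ be the weight of $U_1$ on which this cocharacter is largest.
Some conjugate $\phi'$ of $\phi$ has a non-zero component $u$ of weight $\lambda$, and $u$ is a highest weight vector.
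The component of $\phi'^{\,n}$ of weight $n\lambda$ is $u^n$, so $u^n\in U_n$.
Let $U$ be the span of $G'u$ and $G$ the image of $G'$ in $GL(U)$.

It remains to show that multiplication $W_n\to U_n$ is injective.
The highest weight vectors of $W_n$ lie in the span of $u_1^n,\dots,u_j^n$, where the $u_i$ are pairwise non-proportional translates of $u$.
The Wronskian of the $u_i^n$, divided by their product, is a polynomial in $n$.
Its leading coefficient is the Vandermonde determinant of the distinct functions $u_i'/u_i$.
So it is non-zero for large $n$.
\end{proof}

We keep this notation until Theorem \ref{thm:growth}.
Let $S$ be the set of finite singular points of $N_1$.
Let $\fs$ be the derived Lie algebra of $G$ and $N_\fs$ the corresponding module.
The orbit $Z=G[u]\subset\mathbf P(U)$ is a finite union of flag varieties of some dimension $\nu\ge1$.
Both $W_n$ and the irreducible $G^\circ$-module $V(n\lambda)$ have dimension of exact order $n^\nu$.

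Let $\alpha_1,\dots,\alpha_r$ be the simple roots of the ideals of $\fs$ acting non-trivially on $V(\lambda)$.
The weights of $V(n\lambda)$ are $w=n\lambda+\sum m_i\alpha_i$ with $|m_i|\le Cn$.
Let $\mass(w)$ be the multiplicity of $w$ divided by $\dim V(n\lambda)$.
The space $V(n\lambda)$ is spanned by ordered monomials in $\nu$ root vectors, with exponents $O(n)$, applied to $u^n$.
Fixing the weight imposes $r$ independent linear conditions on the exponents. Hence
\begin{equation}\label{eq:mass}
\mass(w)\le Cn^{-r}.
\end{equation}
In particular the weights on a hypersurface of bounded degree have total mass $O(1/n)$.

The next lemma is our means of detecting large rank.
Its principle, generation by few root elements, is familiar from \cite{GS}.

\begin{lemma}\label{lem:lie}
Let $Y$ be an irreducible representation, of dimension $>1$, of a connected reductive group whose simple factors have rank at most $k$.
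\begin{itemize}
\item[(a)] Let $\chi$ be a homomorphism from the weight lattice to an abelian group which is not constant on the weights of $Y$.
Then there are at most $4k$ roots $\alpha$ with $\chi(\alpha)\ne0$ whose root vectors have no common kernel on $Y$.
In particular, if $Y_b$ is the sum of the weight spaces with $\chi=b$, then
$\dim Y_b\le4k\max_{b'\ne b}\dim Y_{b'}$.
\item[(b)] If a group element $h$ acts non-trivially on $Y$, then $\dim Y\le20k\rank(h-1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose a simple ideal which acts non-trivially and has a root with $\chi\neq0$.
Let $\mathfrak m$ be the sum of its root spaces with $\chi\ne0$.
By the Jacobi identity $\mathfrak m+[\mathfrak m,\mathfrak m]$ is an ideal, hence the whole simple ideal.
So each of its at most $2k$ Chevalley generators lies in $\mathfrak m$ or is a bracket of two root vectors in $\mathfrak m$.
The simple ideal has no invariants in $Y$, and (a) follows.

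(b) We may assume that $h$ is not scalar.
Then some $X=hX'h^{-1}-X'$, with $X'$ in the Lie algebra, is non-zero on $Y$, and $\rank X\le2\rank(h-1)$.
The closure of the orbit of $\C X$ contains a root vector $e_\theta$ which is non-zero on $Y$, so $\rank e_\theta\le\rank X$.
At most $2\rank e_\theta$ weights, counted with multiplicity, pair non-trivially with $\theta^\vee$.
By (a) with $\chi=\theta^\vee$ we get $\dim Y\le2(4k+1)\rank e_\theta$.
\end{proof}

\subsection{The spectrum of a differential equation}

We need an invariant that behaves well under both powers and the Fourier transform.
The following is a form of the arithmetic support of \cite{Kontsevich}.
Part (c) rests on an observation of Katz (\cite{Katz82}), and the use of an ultraproduct follows \cite{Tsuchimoto}.
A \emph{block} of a representation is an irreducible constituent for the identity component.

\begin{lemma}\label{lem:sp}
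There are an automorphism $a\mapsto a^\flat$ of $\C$ and, for each module $N$, a Galois-stable multiset $\Sp N$ of $\rank N$ algebraic functions, with the following properties.
\begin{itemize}
\item[(a)] For algebraic $q$, the spectrum of $e^{q}$ consists of conjugates of $(q')^\flat$.
That of $(t-s)^c$ is $(c^\flat-c)/(t-s^\flat)$.
The spectrum of the direct image of a rank one module on a covering consists of the conjugates of a function on the $\flat$-twist of that covering.
\item[(b)] The positive slopes of $N$ at $s$ are the positive numbers among $-\operatorname{ord}_{s^\flat}y-1$, $y\in\Sp N$.
Those at $\infty$ are the positive numbers among $\deg y+1$, where $\deg y$ is the order of growth at $\infty$.
\item[(c)] For a reductive Galois group there is an additive map $\eta$ from its weight lattice to algebraic functions which sends the weights of each representation to the spectrum of the corresponding module.
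The blocks of an irreducible representation give Galois-conjugate multisets.
\item[(d)] Let $N$ be irreducible.
The curves $x=y(t)$, for non-constant $y\in\Sp N$, and the curves $t=-\hat y(x)$, for non-constant $\hat y\in\Sp\widehat N$, form the same algebraic cycle.
Some $\hat y\in\Sp\widehat N$ tends to $-s^\flat$ at $\infty$ if and only if $s$ is a singular point of $N$.
\end{itemize}
\end{lemma}
\begin{proof}
Identify $\C$ with a non-principal ultraproduct of the fields $\overline{\mathbf F}_p$, and let $\flat$ be the limit of the Frobenius maps.
Any finite set of algebraic data over $\C$ can then be reduced modulo almost every $p$, in the sense of the ultrafilter.
Write $N=\C(t)\otimes D/DL$.
Modulo $p$, $D$ is an Azumaya algebra of degree $p$ over $\overline{\mathbf F}_p[t^p,\p_t^p]$.
The reduced norm of $L$ is the characteristic polynomial of the $p$-curvature of $N$, times the $p$-th power of the leading coefficient of $L$ (Section 3 of \cite{BCS}).

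Give $t$ and $\p_t$ weights with positive sum, so that the graded ring is commutative.
The determinant over the centre of right multiplication by $L$ then has as top part the $p^2$-th power of the top part of $L$.
This determinant is the $p$-th power of the reduced norm.
So the top part of the reduced norm is the $p$-th power of that of $L$.
In particular the reduced norms have bounded degree in $t^p,\p_t^p$, and they define a limit polynomial $L^\flat(t,x)$.
Let $\Sp N$ be its roots in $x$.
Comparison of Newton polygons gives (b).
Part (a) holds because the $p$-curvature of $y'=gy$ is $g^p+g^{(p-1)}$, a $p$-th power in the field of $g$.

For (c), let $K$ be the finite Galois extension of $\C(t)$ fixed by the identity component.
Over $K$ the connection matrix can be taken in the Lie algebra of the group (Corollary 1.32 of \cite{PS}).
This Lie algebra is closed under $p$-th powers, so it contains the $p$-curvature.
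Conjugate the semisimple part of the $p$-curvature into the Lie algebra of the maximal torus, evaluate the weights on it, and pass to the limit.
This defines $\eta$.
The group $\operatorname{Gal}(K/\C(t))$ permutes transitively the isotypic summands over $K$ of an irreducible module.
This remains true modulo almost every $p$, which gives the last claim of (c).

The reduced norm commutes with the Fourier transform.
The composition factors of $D/DL$ other than that of $N$ are supported at points, and their transforms have constant spectrum.
This gives the first claim of (d).
The second follows from (S) and from (b) applied to $\widehat N\otimes e^{sx}$.
\end{proof}

\begin{proposition}\label{prop:A}
If $N_\fs$ is not Fuchsian and $\Sp N_1$ has a non-constant element, then $k(N_n)\ge cn$ for all large $n$.
\end{proposition}
\begin{proof}
Let $W$ be an irreducible constituent of $W_n$, let $N$ be its module, and put $k=k(N)$.
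One block of $W$ is $V(n\lambda)$.
Let $\eta$ be the map of Lemma \ref{lem:sp}(c) for $G$.
On the smooth projective curve with function field $\C(t,\eta(\lambda),\eta(\alpha_1),\dots,\eta(\alpha_r))$ put
\[
y_\omega=\eta(\lambda)+\sum_i\omega_i\eta(\alpha_i),\qquad\omega\in\C^r .
\]
Then $\eta(w)=ny_{m/n}$ for $w=n\lambda+\sum m_i\alpha_i$.
By hypothesis $y_\omega$ is non-constant for generic $\omega$.
Some $\eta(\alpha_i)$ is non-zero, since otherwise $\Sp N_\fs$ would be zero by (c), and $N_\fs$ Fuchsian by (b).

If $\eta(w)$ is non-constant, call the determinations of $-t$ as a function of $x=\eta(w)$ the \emph{branches} of $w$.
They form one Galois orbit.
By (c) and (d), the branches make up the non-constant part of $\Sp\widehat N$, and $w$ contributes the total multiplicity
\begin{equation}\label{eq:mult}
\dim W\cdot\mass(w)\cdot\frac{\text{degree of the map }\eta(w)}{\text{degree of the map }t}.
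\end{equation}
These degrees are bounded, and $\rank\widehat N\ge c\dim W$.
There are at most $|S|$ distinct constants in $\Sp\widehat N$.
By (c), each Galois orbit occupies the same proportion of every block of $\widehat N$.
Let $\chi$ be an additive map on the group generated by $\Sp\widehat N$.
Lemma \ref{lem:lie}(a) shows that $k\ge cn$ in each of the following situations.
\begin{itemize}
\item[(A)] $\chi$ is not zero, but vanishes on the constants and on the branches of all weights outside a set of mass $O(1/n)$.
\item[(B)] $\Sp\widehat N$ consists of rational functions, with at least $cn$ distinct non-constant ones.
The map $\chi$ takes a single value on these, and a different value on some constant in $\Sp\widehat N$.
\end{itemize}
For (A), apply the lemma to a block on which $\chi$ is not zero.
For (B), every block contains the whole spectrum, and each non-constant element is moved to a constant by one of $4k$ roots. So there are at most $4k|S|$ of them.

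\medskip\noindent{\it Step 1: moving singularities.}
For $\omega$ in a dense open set, $t$ and $y_\omega$ generate the function field.
The set $E(\omega)$ of finite singularities of $t$, as an algebraic function of $y_\omega$, then consists of the finite values of $y_\omega$ at its critical points and at the poles of $t$.
After shrinking the open set, the sets $E(\omega)$ form an unramified covering of it.

Suppose that $E(\omega)$ is not constant.
Choose a weight with $m/n$ in the open set, and a point $e\in E(m/n)$ on a non-constant component.
The $\omega$ with $e\in E(\omega)$ lie on a hypersurface of bounded degree.
Let $\chi$ be the Puiseux expansion at $x=ne$ modulo power series.
Then (A) holds.

Suppose from now on that $E(\omega)$ is constant.
The derivative of a critical value with respect to $\omega_i$ is the value of $\eta(\alpha_i)$ at the critical point.
Hence the critical points lie in a fixed finite set, and the divisor of $dy_\omega$ is generically constant.
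So the forms $dy_\omega$ are proportional, and
\[
\eta(w)=a(w)z+b(w)
\]
for a fixed function $z$ and additive maps $a,b$ with values in $\C$.
Write $t=R(z)$ with $R$ algebraic. The branches of $w$ are $-R((x-b(w))/a(w))$.
A finite singularity $z_0$ of $R$ satisfies $a(\alpha_i)z_0+b(\alpha_i)=0$ for all $i$, so there is at most one.
If there is none, $R$ is a polynomial.
Otherwise we take $z_0=0$. Then all $b(\alpha_i)$ vanish and $R$ is a finite sum of multiples of rational powers of $z$.
Three cases remain.

\medskip\noindent{\it Step 2: some $a(\alpha_i)\ne0$, and $R$ has a term $z^{-\rho}$ with $\rho\notin\Z_{\ge0}$.}
If $R$ is a polynomial, we take its leading term.
In a branch of $w$, the coefficient of $(x-nb(\lambda))^{-\rho}$ is a fixed non-zero constant times a determination of $a(w)^\rho$.
Choose a root $\alpha$ with $\langle\lambda,\alpha^\vee\rangle>0$ and $a(\alpha)\ne0$.

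For large $n$ there are a prime $\ell\in[n/4,n/2]$ and an embedding of the field generated by $a(\lambda),a(\alpha_i),a(\alpha)$ into $\Q_\ell$ which sends the non-zero ones among these numbers to units.
This is the argument of Cassels (\cite{Cassels}).
Specialize a transcendence basis to sufficiently general integers, and use Chebotarev's theorem to find $\ell$ modulo which the minimal polynomial of a primitive element has a simple root.
Then perturb the integers to algebraically independent elements of $\Z_\ell$ and apply Hensel's lemma.

Let $\chi$ be the above coefficient, divided by the fixed constant, modulo the ring of integers of the maximal unramified extension of $\Q_\ell$.
It vanishes on the branches of $w$ unless $\ell\mid a(w)$.
By \eqref{eq:mass} these weights have mass $O(1/n)$.
Among the weights $n\lambda-j\alpha$, $0\le j<2\ell$, one has $a(w)$ of valuation exactly one, and there $\chi\ne0$.
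So (A) holds.

\medskip\noindent{\it Step 3: all $a(\alpha_i)=0$.}
Then $R$ is a polynomial and $\Sp N_\fs$ is constant.
By (b) and \eqref{eq:abelian}, $N_\fs$ has a finite singular point.
So has $N$, because $N_\fs\subset\End N$.
The branches are polynomials with a common leading term, and at least $n+1$ of them are distinct.
By (d), $\Sp\widehat N$ also contains a constant.
So (B) holds, with $\chi$ the coefficient of $x^{\deg R}$.

\medskip\noindent{\it Step 4: $R$ is a polynomial in $1/z$.}
Let $d$ be its degree and $s^\flat$ its constant term.
If $d=1$, then $\Sp N_\fs$ consists of multiples of $1/(t-s^\flat)$ and $N_\fs$ is Fuchsian. So $d\ge2$.
The branches are rational and tend to $-s^\flat$ at $\infty$, and at least $n/d$ of them are distinct.
If $N$ has a finite singular point other than $s$, then (B) holds with $\chi$ the value at $\infty$.

Assume that $s$ is the only one.
By (b) it is regular singular, and the slopes of $N$ at $\infty$ are at most one.
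Let $h$ be the monodromy at $s$. By (S), $\rank\widehat N=\dim W-\dim W^h$.
The slopes of $N_\fs$ at $\infty$ are at most $1-1/d$.
So $h$ acts non-trivially on $\fs$, by \eqref{eq:abelian}.
If $d=2$, the same argument after the substitution $t=s+v^2$ shows that $h^2$ acts non-trivially. We claim that
\begin{equation}\label{eq:fixed}
\frac{\dim W^h}{\dim W}\le\frac12+o(1),\qquad\text{and}\qquad \frac{\dim W^h}{\dim W}\le\frac13+o(1)\ \text{ if }d=2 .
\end{equation}
The component group of the Galois group of $N$ is generated by $h$.
So $W$ is a sum of non-isomorphic blocks, say $e$ of them, permuted cyclically by $h$.
The element $h^e$ induces an automorphism $\iota$ of the flag variety of $\lambda$, and $\dim W^h$ is the dimension of the space $F$ of invariant sections of $\mathcal O(n)$.
Suppose $\iota$ has order at least $j$, where $j\le3$.
Choose sections $\sigma_0,\sigma_1$ of $\mathcal O(1)$ whose ratio has at least $j$ distinct translates under $\iota$.
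Ratios of elements of $F$ are invariant, so the spaces $\sigma_0^i\sigma_1^{j-1-i}F$ are independent.
Hence $\dim W^h/\dim W\le1/(ej)+o(1)$.
If $\iota$ has order exactly $j$, then $h^{ej}$ is scalar on $W$ and trivial on $\fs$.
This proves \eqref{eq:fixed}.

By \eqref{eq:mult} the branches have total multiplicity at most $(\dim W)/d$.
Thus the constant $-s^\flat$ has multiplicity at least $(1/6-o(1))\dim W$.
A branch determines $a(w)^d$, so every other element has multiplicity at most $C(\dim W)/n$.
Lemma \ref{lem:lie}(a), applied to the spectrum itself, gives $k\ge cn$.
\end{proof}

\subsection{Equations with a Fuchsian part}

By Birkhoff's theorem (Chapter 12 of \cite{PS}), a differential module over the field $\C(\{1/x\})$ of convergent series is the germ of a connection on $\C^*$ with a regular singularity at $0$.
We call this connection a \emph{model} of the germ.
By stationary phase, the inverse transform of a model has rank $\sum\max(1,\sigma)$, summed over the slopes $\sigma$ of the germ.

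\begin{lemma}\label{lem:germ}
Let $N$ be semisimple.
Every non-trivial irreducible constituent of the monodromy of $N$ occurs in the monodromy of the inverse transform of a model of an irreducible constituent of $\widehat N\otimes\C(\{1/x\})$.
\end{lemma}
\begin{proof}
Remove from the $t$-plane the singular points of all the modules concerned.
Let $\widetilde{\mathcal O}$ be the space of holomorphic functions on the universal covering, $\mathcal O$ the space of entire functions, and $\mathcal F=\widetilde{\mathcal O}/\mathcal O$.
The operator $x=\p_t$ is invertible on $\mathcal F$.
A convergent series $\sum_{j\ge0}c_jx^{-j-1}$ acts on $\mathcal F$ by
\[
y\longmapsto\int_{t_0}^t\sum_j\frac{c_j(t-v)^j}{j!}\,y(v)\,dv .
\]
The kernel is entire, so a change of $t_0$ adds an entire function.
Thus $\mathcal F$ is a $\C(\{1/x\})\langle\p_x\rangle$-module, and this structure commutes with the monodromy.

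It follows that $\operatorname{Hom}_D(\mathcal M,\mathcal F)$, with its monodromy, depends only on the germ at $\infty$ of the transform of the holonomic $D$-module $\mathcal M$, and is left exact in that germ.
The map $\operatorname{Hom}_D(\mathcal M,\widetilde{\mathcal O})\to\operatorname{Hom}_D(\mathcal M,\mathcal F)$ has kernel $\operatorname{Hom}_D(\mathcal M,\mathcal O)$ and cokernel inside $\operatorname{Ext}^1_D(\mathcal M,\mathcal O)$.
Both have trivial monodromy.
Apply this to $N$ and to the models of a composition series of the germ.
\end{proof}

If $\Sp N_1$ is constant, apply Lemma \ref{lem:sp}(b) to the twists $N_1\otimes e^{-at}$.
It shows that the finite singular points of $N_1$ are regular and that its exponential factors at $\infty$ have the form $e^{at}$.
The same then holds for $N_n$ and, by (S), for $\widehat N_n$.

\begin{proposition}\label{prop:C}
Suppose that $N_\fs$ is Fuchsian, or that $\Sp N_1$ is constant and $N_\fs$ has a non-zero Fuchsian submodule.
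Then $k(N_n)\ge c\log n$ for all large $n$.
\end{proposition}
\begin{proof}
In the first case the exponential tori are central in $G^\circ$, so the exponential factors of $N_n$ are $n$-th powers of those of $N_1$.
In the second case those of $\widehat N_n$ at $\infty$ are among the $e^{-sx}$, $s\in S$.
In both cases (S) shows that $\widehat N_n$ has at $\infty$ bounded slopes and at most $b$ exponential factors, with $b$ independent of $n$.
It also shows that the eigenvalues of its formal monodromy $\gamma$ lie in a fixed finitely generated subgroup of $\C^*$.

The Zariski closure of the monodromy group of $N_1$ acts on a non-zero ideal of $\fs$ with the same image as $G$.
So its Lie algebra contains a copy of $\mathfrak{sl}_2$, which has a weight at least $n$ on $W_n$.
Hence the monodromy of $N_n$ has an irreducible constituent of dimension greater than $n$.
By Lemma \ref{lem:germ}, the local Galois group $I$ of $\widehat N_n$ at $\infty$ has an irreducible constituent $V$ of dimension at least $cn$.

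Let $I_1$ be the normal closure in $I$ of the exponential torus $\cT'$.
By (R), $I/I_1$ is topologically generated by $\gamma$.
Therefore $V$ is a sum of $e$ non-isomorphic irreducible $I_1$-modules, permuted cyclically by $\gamma$.
A primitive $e$-th root of unity is then a ratio of eigenvalues of $\gamma$, so $e$ is bounded.
Thus $I_1$ has an irreducible constituent of dimension at least $cn$.

Let $H$ be the Galois group of $\widehat N_n$.
Then $I_1$ lies in the normal closure of $\cT'$ in $H^\circ$.
A block is a tensor product $Y'\otimes Y''$, where $Y'$ collects the simple factors onto which $\cT'$ projects non-trivially, and $I_1$ acts on $Y''$ by scalars.
So $\dim Y'\ge cn$ for some block.
Make a generic cocharacter of $\cT'$ dominant.
It is positive on the highest roots $\theta_i$ of these simple factors.
If $\kappa$ is the highest weight of $Y'$, successive $\theta_i$-strings give $1+\sum_i\langle\kappa,\theta_i^\vee\rangle$ distinct weights of $\cT'$.
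Hence $\kappa$ is a sum of fewer than $b$ fundamental weights.
A fundamental representation in rank at most $k$ has dimension at most $C^k$.
So $cn\le C^{\,b\,k(N_n)}$.
\end{proof}

\subsection{Equations with constant spectrum}

In this subsection $\Sp N_1$ is constant. This is the case, for instance, for algebraic densities.
Let $\cT\subset G$ be the exponential torus at $\infty$, and let $P_a$ be the projector of $W_n$ onto the weight space of the factor $e^{at}$.
Let $\widehat W$ and $H$ be the solution space and the Galois group of $\widehat N_n$.
Let $\mathcal A\subset\End\widehat W$ be the linear span of $H^\circ$.

The next lemma is a form of Malgrange's description of the transform for such equations (Chapter XII of \cite{Malgrange}; see also \cite{DHMS}).

\begin{lemma}\label{lem:laplace}
There are $\gamma,g_0,\dots,g_l\in G$, with $\gamma$ centralizing $\cT$, such that $\cT,g_0,\dots,g_l$ generate a dense subgroup of $G$.
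For each $n$ there are linear maps $\Phi:W_n\to\widehat W$ and $\Psi:\widehat W\to W_n$ with the following properties.
\begin{itemize}
\item[(a)] $M_a=1+\Phi P_a\Psi$ lies in $H$, and $P_a\Psi\Phi P_a=(\gamma-1)P_a$.
\item[(b)] $g_j-g_{j-1}\in\Psi\mathcal A\Phi$ for $1\le j\le l$.
\item[(c)] For a suitable ordering of the $a$'s, $g_0$ is block upper triangular with identity diagonal, and $g_l$ is block lower triangular.
\end{itemize}
\end{lemma}
\begin{proof}
Rotate the coordinates so that the horizontal direction is generic for all $n$.
Cut the $t$-plane to the right from the points $s_1,\dots,s_l$ of $S$, and the $x$-plane to the left from the points $a$.
We use the Borel--Laplace correspondence.
Integration of microsolutions at $a$ against $e^{xt}dx/2\pi i$ around the cut gives the Borel sums, for $\operatorname{Re}t\gg0$, of the formal solutions with factor $e^{at}$.
This identifies these microsolutions with $P_aW_n$, and their monodromy with the formal monodromy $\gamma$, suitably oriented.
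Likewise, integration against $e^{-xt}dt$ around the $j$-th cut gives the weight space of $e^{-s_jx}$ for the exponential torus of $H$.
Its projector $Q_j$ lies in $\mathcal A$.

Let $\Psi$ send a solution to the sum of its microsolutions, and let $\Phi$ send a microsolution to its variation.
Then $M_a$ is the local monodromy at $a$, and (a) holds.

For $w\in P_aW_n$, turn the cut at $a$ by a half-turn, so that $\Phi w$ is the jump across it.
The integral becomes the Borel sum $w^-$, for $\operatorname{Re}t\ll0$, of the same formal solution.
Let $g_jw$ be the continuation of $w^-$ to $\operatorname{Re}t\gg0$ through the $j$-th of the $l+1$ gaps between the cuts.
Summation and continuation respect tensor constructions, so $g_j$ is an element of $G$ independent of $n$.
By Laplace inversion, $Q_j\Phi w$ is, up to sign, the integral of $w^-e^{-xt}$ around the $j$-th cut.
By inversion again, $\Psi Q_j\Phi w$ is the jump of $w^-$ across that cut, that is, $\pm(g_j-g_{j-1})w$.
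This is (b).

Number the gaps so that passing through gap $0$ undoes the half-turn.
Then $g_0$ is the product of the Stokes matrices over one half-turn, and $g_l$ is the product over the other, times $\gamma^{\pm1}$.
This is (c).
The closed group generated by $\cT,g_0,g_l$ contains the diagonal part of $g_l$.
It contains each Stokes matrix, since a $\cT$-stable unipotent group is the product of its subgroups belonging to the different directions.
The $g_jg_{j-1}^{-1}$ are the finite local monodromies, up to inversion. Density follows from (R).
\end{proof}

Let $Z_1$ be a component of $Z$.
A morphism $h$ from an irreducible variety to $G$ is \emph{dominant on $Z_1$} if the maps $h(z)|_{Z_1}$ are dense in a coset $\{h(z_0)g|_{Z_1}:g\in G^\circ\}$.

\begin{lemma}\label{lem:jets}
Let $h_1,\dots,h_J$ be morphisms from an irreducible variety to $G$, and let $\epsilon_i=\pm1$.
Suppose that $h_1$ is dominant on $Z_1$, and that $\epsilon_i=1$ whenever $h_i$ is.
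Then, for all large multiples $n$ of some $n_0$, the operators $A(z)=\sum_i\epsilon_ih_i(z)$ span a subspace of $\End W_n$ of dimension at least $cn^{2\nu}$.
\end{lemma}
\begin{proof}
Let $I$ be the set of $i$ with $h_i(z)=h_1(z)$ on $Z_1$ for all $z$. Then $\epsilon_i=1$ on $I$.
Choose $(z_0,v_0)$ generic, so that $h_i(z_0)v_0\ne h_1(z_0)v_0$ in $Z$ for $i\notin I$.
Let $G_1$ be the semisimple part of $G^\circ$ acting on $Z_1$.
Restricting to a local section through $z_0$, we may take $z$ to vary near $1$ in $G_1$, with $h_i(z)=c_i(z)h_1(z_0)z$ on the cone over $Z_1$ for $i\in I$.
Here the $c_i(z)$ are non-zero scalars. Put $\kappa_n(z)=\sum_{i\in I}c_i(z)^n$.
By the Skolem--Mahler--Lech theorem, $\kappa_n(1)\ne0$ for the large multiples of a suitable $n_0$.

Let $m=\lfloor n/(J+1)\rfloor$.
There are forms $F$ of degree $n$ on $U$ which vanish to order $m$ at the points $h_i(z_0)v_0$, $i\notin I$, and have any prescribed expansion modulo order $m$ at $h_1(z_0)v_0$.
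For such $F$,
\[
\langle F,A(z)v^n\rangle/\kappa_n(z)\equiv F(h_1(z_0)zv)
\]
modulo terms of order $m$ at $(1,v_0)$.

The moment map of $T^*Z_1$ is generically finite onto its image (\cite{Richardson}).
So there are $X_1,\dots,X_{2\nu}\in\operatorname{Lie}G_1$ with algebraically independent symbols.
The ordered monomials $X^\beta$ are then linearly independent differential operators on $\mathcal O(n)$.
On the big cell centred at $v_0$ their coefficients are polynomials of degree at most $C|\beta|$.
Hence, for $|\beta|\le\varepsilon n$ with $\varepsilon$ small, they remain independent when their values are taken modulo order $m-\varepsilon n$ at $v_0$.
By the congruence, the corresponding derivatives of $A(z)/\kappa_n(z)$ at $z=1$ are linearly independent.
They lie in the span of the $A(z)$, and there are at least $cn^{2\nu}$ of them.
\end{proof}

\begin{proposition}\label{prop:B}
If $\Sp N_1$ is constant and $N_\fs$ has no non-zero Fuchsian submodule, then $k(N_n)\ge cn$ for all large multiples $n$ of some $n_0$.
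\end{proposition}
\begin{proof}
We find a block of dimension at least $cn^\nu$ on which an element $h\in H^\circ$ with $\rank(h-1)\le Cn^{\nu-1}$ acts non-trivially.

\medskip\noindent{\it Step 1: many operators on $W_n$.}
The normal closure of $\cT$ in $G$ contains the derived group of $G^\circ$, for the simple ideals outside it would give a Fuchsian submodule of $N_\fs$.
Consider the \emph{words}
\[
(\tau_0,\dots,\tau_m)\longmapsto\tau_0\gamma^{i_0}g_{j_1}\tau_1\gamma^{i_1}\cdots g_{j_m}\tau_m\gamma^{i_m},
\qquad\tau_i\in\cT,
\]
with non-negative exponents.
Their values form a dense submonoid of $G$.
Take a word whose image has closure $X$ of maximal dimension.
For every value $h$ of a word, $Xh\cT$ is irreducible and has dimension at most $\dim X$, so it equals $Xh$.
Thus $X$ is stable under the normal closure of $\cT$, and the word is dominant on $Z_1$.

Choose a word dominant on $Z_1$ with $m$ minimal.
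Choose $e$ larger than its exponents and divisible by the order of the torsion of the group generated by the eigenvalues of $\gamma$ on $U$.
Put $\Lambda=1+\gamma+\dots+\gamma^{e-1}$ and
\[
A(\tau_0,\dots,\tau_m)=\tau_0\Lambda(g_{j_1}-1)\tau_1\Lambda\cdots(g_{j_m}-1)\tau_m\Lambda .
\]
The expansion of $A$ contains the chosen word.
Terms that use a factor $-1$ are shorter words, so they are not dominant.
Hence Lemma \ref{lem:jets} applies.

The values of $A$ are linear combinations of the operators
\begin{equation}\label{eq:word}
P_{a_0}\Lambda(g_{j_1}-1)P_{a_1}\Lambda\cdots(g_{j_m}-1)P_{a_m}\Lambda .
\end{equation}
Call $a$ \emph{ordinary} unless $\cT$ acts on some block of $W_n$ by the single weight $a$.
All but boundedly many $a$ are ordinary, and for them $\rank P_a\le Cn^{\nu-1}$ by \eqref{eq:mass}.
Let $\mathcal X$ be the span of the operators \eqref{eq:word} in which some $a_i$ is ordinary.
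Then $\dim\mathcal X\ge cn^{2\nu}$, and $\mathcal X$ is stable under left and right multiplication by $\cT$.

\medskip\noindent{\it Step 2: passage to $\widehat W$.}
By Lemma \ref{lem:laplace}(b), $\ker\Phi$ is fixed by the group $\Gamma$ generated by the $g_0^{-1}g_j$.
Consider the vectors fixed by all $\cT$-conjugates of $\Gamma$.
They form a $\cT$-stable space on which $g_0=\dots=g_l$.
By Lemma \ref{lem:laplace}(c) all $g_j$ are the identity on it.
So it is a $G$-submodule on which $G$ acts through $\cT$, and therefore zero.

Finitely many conjugates of $\Gamma$, independent of $n$, have the same fixed space.
Indeed the group $[\cT,\Gamma]$ is closed and connected, so it has a finitely generated dense subgroup.
Hence there are fixed $\tau_i\in\cT$ with $\bigcap_i\ker(\Phi\tau_i)=0$.
The dual argument gives fixed $\tau_j'\in\cT$ with $\sum_j\tau_j'\operatorname{Im}\Psi=W_n$.
So $X\mapsto(\Phi\tau_iX\tau_j'\Psi)_{i,j}$ is injective, and $\dim\Phi\mathcal X\Psi\ge cn^{2\nu}$.

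\medskip\noindent{\it Step 3: a large block.}
By Lemma \ref{lem:laplace}(a), $M_a^e-1=\Phi P_a\Lambda\Psi$.
The eigenvalues of $M_a^e$ generate a torsion-free group, so $M_a^e\in H^\circ$.
By (c) of that lemma, $P_a(g_0-1)P_b$ is either zero or $P_a(g_0-g_l)P_b$.
Together with (b), this gives $P_a(g_j-1)P_b\in P_a\Psi\mathcal A\Phi P_b$ for all $j,a,b$.
Substituting in \eqref{eq:word}, we see that $\Phi\mathcal X\Psi$ lies in the ideal of $\mathcal A$ generated by the $M_a^e-1$ with $a$ ordinary.

Since $H$ is reductive, this ideal is the sum of the algebras $\End Y$ over the non-isomorphic blocks $Y$ on which one of these $M_a^e$ acts non-trivially.
So $\sum(\dim Y)^2\ge cn^{2\nu}$, while $\sum\dim Y\le\dim\widehat W\le Cn^\nu$ by (S).
Thus one of these blocks has $\dim Y\ge cn^\nu$.
As $\rank(M_a^e-1)\le Cn^{\nu-1}$, Lemma \ref{lem:lie}(b) finishes the proof.
\end{proof}

\subsection{Order required for the $n$-fold convolution}

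\begin{theorem}\label{thm:growth}
Let $\mu$ be a holonomic probability distribution with characteristic function $\phi$.
Then $\delta_n$ is bounded if and only if every piece of $\phi$ is Liouvillian.
If some piece is not Liouvillian, there are $c>0$ and $n_0\ge1$ such that
\[
\delta_n\ge c\log n\qquad\text{for all multiples $n$ of $n_0$}.
\]
If moreover the factors of that piece have, together, at most one finite singular point, then $\log n$ can be replaced by $n$.
\end{theorem}
\begin{proof}
Suppose that a piece of $\phi$ is Liouvillian.
Its Galois group has a solvable identity component, so its irreducible representations have bounded dimension.
The factors $N$ of the powers of this piece therefore have bounded rank.
They also have bounded slopes, and their singular points lie in a fixed finite set.
By (S), $\rank\widehat N$ is bounded.
If all pieces are Liouvillian, Lemma \ref{lem:factors} shows that each piece of $f_n$ is annihilated by a product of operators of bounded order.
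Solving these one after another bounds $\delta_n$.

If some piece is not Liouvillian, take $N_n$ from Lemma \ref{lem:setup}.
By Lemma \ref{lem:factors}, $\delta_n\ge k(N_n)$ for large $n$.
Propositions \ref{prop:A}, \ref{prop:C} and \ref{prop:B} cover all cases, and enlarging $n_0$ disposes of small $n$.
A Fuchsian module with at most one finite singular point has an abelian Galois group.
So under the last hypothesis $N_\fs$ has no non-zero Fuchsian submodule, and Proposition \ref{prop:A} or \ref{prop:B} applies.
\end{proof}

\subsection{Convolution powers in closed form}

We first list the possible Liouvillian Fourier pairs.

\begin{proposition}\label{prop:list}
Let $N$ be irreducible and Liouvillian, and let $\widehat N$ be zero or Liouvillian.
Then either $N$ is generated by one of the functions
\[
\begin{array}{lll}
(0)\ \ e^{at},&(1)\ \ e^{at+bt^2},&(2)\ \ e^{at}(t-s)^c,\\[2pt]
(3)\ \ e^{at+b\sqrt{t-s}},\qquad&(4)\ \ e^{at+b/(t-s)}\sqrt{t-s},\qquad&
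\end{array}
\]
with $b\ne0$ and $c\notin\Z$, or it is of type {\rm(5)}: it has rank two, exactly two finite singular points $s,s'$ and monodromy $-1$ at $\infty$, and its spectrum generates the field $\C\bigl(t,\sqrt{(t-s^\flat)(t-s'^\flat)}\bigr)$.
\end{proposition}
\begin{proof}
We may assume $\widehat N\ne0$.
The blocks are lines, so by Lemma \ref{lem:sp}(c) each of the two spectra is a single Galois orbit.
If $\Sp N$ is a constant, so is $\Sp\widehat N$.
Then a twist of $N$ is Fuchsian with one finite singular point, which gives type (2).
Otherwise both spectra describe one irreducible curve.
Let $\Sigma$ be its smooth projective model.
By Lemma \ref{lem:sp}(d), the finite singular points of $N$ correspond to the finite values of $t$ at the poles of $x$ on $\Sigma$, and symmetrically for $\widehat N$.

By (R), the Stokes matrices of $\widehat N$ are trivial.
So each irreducible constituent of its germ at $\infty$ has one Galois orbit of exponential factors, and the inverse transform of its model has at most one finite singular point.
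By Lemma \ref{lem:germ}, each constituent of the monodromy of $N$ is a character ramified at no more than one finite point.
The Galois group of $N$ has no non-trivial unipotent element, so the monodromy group is diagonalizable.
It maps onto the component group, so by irreducibility the weight spaces of the identity component are lines.
Thus $N$ is the direct image of a rank one module on an abelian covering.
Its monodromy characters form a coset of the character group of this covering.

If each character of the covering is ramified at no more than one finite point, this point is common to all, and the covering is $t=s+v^{\rank N}$.
Call this the cyclic case.
Otherwise some character is a product $\psi_s\psi_{s'}$ of characters ramified at $s$ and at $s'$.
The coset can then contain only $\psi_s^{-1}$ and $\psi_{s'}^{-1}$.
So the covering has degree two and both characters are quadratic.
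The same alternative holds for $\widehat N$.

If $N$ is in the cyclic case, $t$ has one pole on $\Sigma$ by Lemma \ref{lem:sp}(a).
Then $\widehat N$ has at most one finite singular point and is in the cyclic case too.
The converse holds by symmetry.
If neither is cyclic, $t$ and $x$ each have exactly two poles, $\Sigma$ is the double covering, and we have type (5).

In the cyclic case $t=s^\flat+v_1^d$ and $x=a^\flat+v_2^e$ for coordinates $v_1,v_2$ on $\Sigma\cong\mathbf P^1$.
The ranks of $N$ and $\widehat N$ are $jd$ and $je$ for some integer $j$.
If the two poles coincide, there are no finite singular points, both ranks are one, and we have type (1).
Otherwise the pole of $x$ lies over the only singular point of $N$, which we may take to be $s$, and symmetrically.
So $v_1v_2$ is constant.
After a translation and a twist, $s=a=0$ and $x$ is a multiple of $t^{-e/d}$.

If $e=d$, then $N$ is Fuchsian and of type (2).
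If $e<d$, then $N$ is regular at $0$ and has slope $1-e/d$ at $\infty$.
Its monodromy at $0$ has distinct eigenvalues, so (S) gives $je\ge jd-1$.
Hence $j=1$, $e=d-1$, and $1$ is an eigenvalue.
Thus $N$ is generated by $\exp(bt^{1/d})$.
The monodromy of $\widehat N$ at $\infty$ has as eigenvalues the non-trivial $d$-th roots of unity.
Since $\widehat N$ is in the cyclic case, they are stable under multiplication by the $(d-1)$-th roots of unity.
So $d=2$, which is type (3).
If $e>d$, then $\widehat N$ is of type (3).
The transform of $e^{\sqrt x}$ is generated by $t^{-3/2}e^{-1/(4t)}$, so $N$ is of type (4).
\end{proof}

\begin{theorem}\label{thm:closed}
For a holonomic probability distribution the following are equivalent.
\begin{itemize}
\item[(i)] For every $n$, all pieces of $f_n$ are Liouvillian.
\item[(ii)] All pieces of $\phi$, $f_1$ and $f_2$ are Liouvillian.
\item[(iii)] For each piece of $\phi$, all its factors are generated by functions from a single one of the following families, in which $s$ is fixed and $a,b,c\in\C$ vary:
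\[
\begin{array}{ll}
\text{normal:}&e^{at+bt^2};\\
\text{gamma:}&e^{at}(t-s)^c;\\
\text{inverse Gaussian:}\quad&e^{at+b\sqrt{t-s}}\ \text{ and }\ e^{at}\sqrt{t-s}.
\end{array}
\]
\end{itemize}
\end{theorem}
\begin{proof}
Each family contains the constituents of the tensor products of its members, and their transforms are zero or Liouvillian.
So (iii) implies (i) by Lemma \ref{lem:factors}.
By Theorem \ref{thm:growth}, (i) implies (ii).

Assume (ii), fix a piece of $\phi$, and let $G',U_1,U_2$ be as in the proof of Lemma \ref{lem:setup}.
The identity component of $G'$ is a torus.
Every constituent of $U_1$ and $U_2$ appears in Proposition \ref{prop:list}.
Let $\mathcal L$ be the linear span of $1$, $t$ and all the functions $(t-s)^{-1}$ and $(t-s)^{-1/2}$.
By Lemma \ref{lem:sp}, the spectra of types (0)--(3) lie in $\mathcal L$, and those of types (4) and (5) are disjoint from it.

Suppose that type (4) or (5) occurs in $U_1$.
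Then some conjugate $\phi'$ of $\phi$ has a component of a weight $w$ with $\eta(w)\notin\mathcal L$.
Since $\eta$ is additive, we may take $w$ to be a vertex of the convex hull of the weights of $\phi'$.
If $v$ is this component, then $v^2$ is the component of $\phi'^{\,2}$ of weight $2w$, so $v^2\in U_2$.
Both $v$ and $v^2$ lie in sums of constituents of types (4) and (5).
The monodromy at $\infty$, as an element of $G'$, therefore multiplies both by $-1$. This is absurd.

So only types (0)--(3) occur in $U_1$, and by additivity of $\eta$ also in $U_2$.
Split $U_1$ into the part of type (0), the part of type (1), and for each $s$ the part singular at $s$.
A generic conjugate $\phi'$ under the unipotent radical has a non-zero component in every non-zero part.
The product of the parts at $s$ and $s'\neq s$ has constituents singular at both points.
The product of the part of type (1) and the part at $s$ has constituents of slope two which are singular at $s$.
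In both cases these constituents occur in no other product of two parts.
So the corresponding non-zero cross term of $\phi'^{\,2}$ lies in $U_2$.
But these constituents are not of types (0)--(3).
Hence there is at most one part besides that of type (0).

If it is the part at $s$, split it into type (2) with $2c\in\Z$, type (2) with $2c\notin\Z$, and type (3).
The product of the last two has constituents $e^{at+b\sqrt{t-s}}(t-s)^c$ with $b\neq0$ and $2c\notin\Z$.
These again occur in no other product and are not of types (0)--(3).
So one of the last two is zero, and (iii) holds.
\end{proof}

\section{Applications to statistics}

Proposition \ref{prop:list} can be applied with $t$ and $x$ interchanged.
So if a density has a Liouvillian factor which is not in that list, then $\phi$ is not piecewise Liouvillian and $\delta_n$ is unbounded.
This test requires no computation of $\phi$.

\subsection{Sum of beta random variables}

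\begin{proposition}\label{prop:beta}
Let $\mu=\mathrm{Beta}(a,b)$ with $a,b\notin\Z$.
Then $cn\le\delta_n\le n$ for all multiples $n$ of some $n_0$.
\end{proposition}
\begin{proof}
The module of $x^{a-1}(1-x)^{b-1}$ has rank one and two finite singular points, so it is not in the list.
It is regular at $\infty$, so by (S) the factors of $\phi$ have no finite singular point other than $0$.
Theorem \ref{thm:growth} gives the lower bound.
The upper bound follows from the equation of order $n$ in Section 3.1 of \cite{MOT}.
\end{proof}

Thus the linear rate in Theorem \ref{thm:growth} is sharp.
For these $n$, the order found in \cite{MOT} can be lowered by at most a constant factor, even with nonlinear equations solved in succession.

\begin{example}
For Student's distribution with $m$ degrees of freedom the density is proportional to $(m+x^2)^{-(m+1)/2}$.
If $m$ is odd, all factors of $\phi$ are of type (0), and every $f_n$ is Liouvillian.
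If $m$ is even, the same proof gives $\delta_n\ge cn$ along the multiples of some $n_0$.
For a truncated normal distribution, the factors of $\phi$ are of types (0) and (1), so every $f_n$ is piecewise Liouvillian.
\end{example}

\subsection{Sum of powers of standard normal random variables}

Let $\mu$ be the distribution of $X^r$, where $X$ is standard normal.
The cases $r=1,2$ belong to the normal and gamma families.
The case $r=3$ is the main example of \cite{MOT}, where $r\ge4$ is posed as a problem.

\begin{proposition}
For every integer $r\ge3$ there is $c>0$ such that $\delta_n\ge cn$ for all large $n$.
\end{proposition}
\begin{proof}
The non-zero pieces of the density are proportional to $|x|^{1/r-1}\exp(-|x|^{2/r}/2)$.
Their factors are Liouvillian, have slope $2/r<1$ at $\infty$, and have no finite singular point other than $0$.
In Proposition \ref{prop:list} this is compatible only with type (3) and $r=4$.
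But for $r=4$ the monodromy at $0$ has eigenvalues $\pm i$, while type (3) has $\pm1$.
So some piece of $\phi$ is not Liouvillian.

By (S), each factor of $\phi$ not of type (0) has $0$ as its only finite singular point and is irregular there.
Hence $N_\fs$ is not Fuchsian, and $\Sp N_1$ is not constant by Lemma \ref{lem:sp}(b).
Proposition \ref{prop:A} and Lemma \ref{lem:factors} give the result.
\end{proof}

For cubes, the equation of order $3n$ in \cite{MOT} now gives $cn\le\delta_n\le3n$ for all large $n$.

\section{Some discussions}

Whether the sample sums from a holonomic population can be expressed through equations of bounded order is decided by one function, the characteristic function.
Whether they all have closed forms is decided by this function together with the first two densities.

Two quantitative questions remain open.
The restriction to multiples of $n_0$ enters only through Lemma \ref{lem:jets}, and we have not proved that $\delta_n\to\infty$ along all integers whenever it is unbounded.
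The logarithmic rate enters only through Proposition \ref{prop:C}, and we know no example in which $\delta_n$ is unbounded but grows more slowly than linearly.
It would also be useful to determine the Galois group of $f_n$ itself, rather than a lower bound for its rank.

\end{document}
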